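\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SetR}{\mathbb{R}}
\newcommand{\midn}{\binom{n}{\lfloor n/2\rfloor}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\co}{co}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Smallest Finite Approximations To Coherent Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Troffaes bounded the error made in a choice function when the loss
  function and the credal set are rounded. Rounding can take a number
  of probabilities that is doubly exponential in the number $n$ of
  options, and unbounded as the error decreases. The main result here
  is that $2^{n-1}-1$ members of the credal set, on a partition with
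  $O(n2^n)$ cells, achieve any positive error on all menus at once,
  and error zero if the credal set is closed. Among bounds independent
  of the error, the first is exactly optimal and the second has
  optimal order. For a prescribed error $\eta$, the optimal number of
  probabilities is $\Theta(2^n\min\{1,1/(\eta\sqrt n)\})$. For
  pairwise choice and $\eta<1/2$, it is exactly $\binom n2$. I also
  find the best possible constants in Troffaes's error bounds.
\end{abstract}

\maketitle

\section{Introduction}

A decision maker who holds a set of probabilities can keep, from each
menu of options, those that are best under at least one of them. This
defines a choice function. The set of probabilities and the state space
may both be infinite, even when there are only a few options. How much
of them does the choice function really use?

Troffaes \cite[Thm.~6]{troffaes} proved that if losses are rounded with
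relative error $\epsilon$ and probabilities with error $\delta$, then
the nearly optimal options of either problem are nearly optimal in the
other, with an extra error of about $2(\epsilon+\delta)$. For $n$
options, his construction takes a partition $\A$ with up to
$(1+1/\epsilon)^n$ cells, and up to
$\binom{|\A|(1+1/\delta)}{|\A|-1}$ probabilities. This paper reaches
the same conclusion, with any positive error, using sizes that depend
on $n$ only, and proves matching lower bounds. For instance, a closed
credal set and four options can always be replaced by $7$ probabilities
on at most $44$ cells without any error. The closest results that I
know on such minimal sizes are ordinal, and concern the number of linear
orders that generate a choice function \cite{aizerman,saks,kopylov}.

Section~\ref{sec:choice} sets up the problem in terms of regret.
Section~\ref{sec:blocks} treats the state space, the credal set, and
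the expectations in turn. Section~\ref{sec:main} contains the main
theorem, the sharp form of Troffaes's bounds, and the limits that apply
to every kind of finite approximation. Section~\ref{sec:pairwise} deals
with maximality, and Section~\ref{sec:conclusion} discusses related
work and what remains open. The combinatorial arguments behind the
bounds on the credal set are in an appendix.

\section{Choice Functions and Regret}
\label{sec:choice}

A \emph{decision problem} $\Pi=(\Omega,D,\M,L)$ consists of a set
$\Omega$ of states, a set $D$ of options, a non-empty \emph{credal set}
$\M$ of charges (finitely additive probabilities) on the power set of
$\Omega$, and a bounded loss function $L$ on $D\times\Omega$. Option
$d$ yields the gamble $f_d=-L(d,\cdot)$, with expectation $E_P(f_d)$.
As in \cite{troffaes}, errors are measured relative to
\[
  R=\sup_{d\in D}\,[\sup f_d-\inf f_d],
\]
which we assume to be positive. The \emph{vector set} of $\Pi$ is
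\[
  X=\{x_P\colon P\in\M\}\subseteq\SetR^D,\qquad x_P(d)=E_P(f_d)/R.
\]
Each coordinate varies by at most $1$ over $X$. Conversely, a finite set
$X$ in which the largest variation of a coordinate is exactly $1$ is the
vector set of a problem: take $\Omega=X$, $f_d(x)=x(d)$, and all point
masses. We call this the problem \emph{generated} by $X$.

No convexity is assumed. We say that $\M$ is \emph{closed} if it is
closed for pointwise convergence on bounded gambles. In that case $\M$
is compact by the Banach--Alaoglu theorem, and so is $X$.

A \emph{menu} is a non-empty set $S\subseteq D$, and a \emph{pair}
$(d,S)$ is a menu with an option $d\in S$. The \emph{regret} of a vector
$x$ at this pair is
\[
  \rho_x(d,S)=\sup_{e\in S}x(e)-x(d)\ge0.
\]
For $\gamma\ge0$, the $\gamma$-optimal options in $S$ are
\[
  \opt^\gamma(\Pi,S)=\{d\in S\colon(\exists x\in X)(\rho_x(d,S)\le\gamma)\}.
\]
For $S=D$ this is \cite[Def.~5]{troffaes}, and $\gamma=0$ gives
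E-admissibility \cite{levi}. Below, a hat marks the objects belonging to
a second problem $\hat\Pi$ with the same options.

\begin{definition}
  The problem $\hat\Pi$ approximates $\Pi$ \emph{with error} $\eta\ge0$
  if, for all menus $S$ and all $\gamma\ge0$,
  \[
    \opt^\gamma(\Pi,S)\subseteq\opt^{\gamma+\eta}(\hat\Pi,S)
    \quad\text{and}\quad
    \opt^\gamma(\hat\Pi,S)\subseteq\opt^{\gamma+\eta}(\Pi,S).
  \]
\end{definition}

These are the two inclusions of Troffaes's theorem, asked of the whole
choice function. We are mainly interested in approximations whose
states and probabilities keep their original meaning.

\begin{definition}
  The problem $\hat\Pi=(\A,D,\hat\M,\hat L)$ is an
  \emph{$\epsilon$-reduction} of $\Pi$ if $\A$ is a finite partition of
  $\Omega$, $\hat R=R$, and each $\hat P\in\hat\M$ is the restriction to
  $\A$ of some $P\in\M$ for which
  \[
    |E_{\hat P}(\hat f_d)-E_P(f_d)|\le\epsilon R\quad\text{for all }d\in D.
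  \]
  A \emph{reduction} is a $0$-reduction.
\end{definition}

Except in Lemma~\ref{lem:expect} and Theorem~\ref{thm:round}, where $D$
is arbitrary, we assume that $n=|D|$ is finite and at least $3$.

\section{Reduced Gambles, Probabilities, and Previsions}
\label{sec:blocks}

Rounding fixes the partition first and then covers the credal set. We
shall select the charges first and fit the partition to them. The next
lemma shows that the second step loses nothing. It adapts the extreme
point argument behind Lyapunov's convexity theorem and purification
\cite{dww,lindenstrauss} to charges that may have atoms.

\begin{lemma}\label{lem:partition}
  For any charges $P_1,\dots,P_m$ on $\Omega$, there are a partition
  $\A$ with $|\A|\le2^n+nm$, and gambles $\hat f_d$ that are constant on
  its cells, such that for all $d$ and $j$
  \[
    E_{P_j}(\hat f_d)=E_{P_j}(f_d),\qquad
    \min\hat f_d=\inf f_d,\qquad\max\hat f_d=\sup f_d.
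  \]
\end{lemma}
\begin{proof}
  Constant gambles can be left as they are. After an affine
  transformation of each remaining gamble, assume that $\inf f_d=0$ and
  $\sup f_d=1$. Fix $d$ and put $v(t)=(P_j(f_d>t))_{j=1}^m$ for $0<t<1$.
  The coordinates of $v$ are monotone, and uniform approximation of
  $f_d$ by step functions gives
  \[
    (E_{P_j}(f_d))_{j=1}^m=\int_0^1v(t)\,\mathrm{d}t.
  \]
  The mean of a bounded random vector in $\SetR^m$ lies in the convex
  hull of its values. (Otherwise, a hyperplane through the mean has all
  values on one side, the vector lies in that hyperplane almost surely,
  and induction on the dimension applies.) So the integral is a finite
  convex combination $\sum_i\lambda_iv(t_i)$ with $0<t_i<1$. The gamble
  $g_d=\sum_i\lambda_i1_{\{f_d>t_i\}}$ therefore has the same $m$
  expectations as $f_d$. It takes finitely many values, with minimum $0$
  and maximum $1$.

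  Let $\mathcal B$ be a finite partition on whose cells all $g_d$ are
  constant. Consider the polytope of all $h\in[0,1]^{\mathcal B}$ that
  have the same $m$ expectations as $g_d$ and that agree with $g_d$
  wherever $g_d\in\{0,1\}$. It contains $g_d$. Let $\hat f_d$ be one of
  its vertices. Then $0<\hat f_d<1$ on at most $m$ cells. Indeed, on
  $m+1$ such cells we could find a non-zero function with all $m$
  expectations zero, and both add and subtract a small multiple of it.

  Keep the at most $nm$ cells on which some $\hat f_d$ is neither $0$
  nor $1$. Merge the other cells according to the value of
  $(\hat f_d)_d$, which leaves at most $2^n$ of them.
\end{proof}

Next, we select the charges. For $\eta>0$ put
$q_\eta(t)=\lceil t/\eta\rceil$, and put $q_0(t)=t$.

\begin{lemma}\label{lem:select}
  Let $\eta>0$, or let $\eta=0$ and $\M$ be closed. There is a set
  $Y\subseteq X$ such that
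  \begin{equation}\label{eq:core}
    \min_{y\in Y}q_\eta(\rho_y(d,S))=\min_{x\in X}q_\eta(\rho_x(d,S))
  \end{equation}
  for all pairs $(d,S)$, and $|Y|\le2^{n-1}-1$. If $\eta>0$, then also
  \[
    |Y|\le(1+o(1))\lceil1/\eta\rceil\midn,
  \]
  where the term $o(1)$ depends on $n$ only and vanishes as
  $n\to\infty$.
\end{lemma}
\begin{proof}
  The minima over $X$ exist, because $q_\eta$ takes non-negative integer
  values if $\eta>0$, and by compactness if $\eta=0$. One minimiser for
  each pair gives a finite set satisfying Eq.~\eqref{eq:core}. Let $Y$
  be such a set that is minimal for inclusion. If $|Y|\ge2$, then every
  $y\in Y$ is the only minimiser in $Y$ for some pair, since otherwise
  it could be deleted. Lemmas~\ref{lem:intervals} and~\ref{lem:chains}
  in the appendix now give the two bounds.
\end{proof}

Table~\ref{tab:sizes} compares the sizes that result from these two
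lemmas with the bounds in \cite[Lems.~2--3]{troffaes}.

\begin{table}
  \begin{tabular}{r|rr|rr}
    & \multicolumn{2}{c|}{rounding} & \multicolumn{2}{c}{reduction}\\
    $n$ & $|\A|$ & $\log_{10}|\hat\M|$ & $|\A|$ & $|\hat\M|$\\
    \hline
    $4$  & $1.9\cdot10^{5}$  & $3.4\cdot10^{5}$  & $44$     & $7$\\
    $8$  & $3.8\cdot10^{10}$ & $6.6\cdot10^{10}$ & $1272$   & $127$\\
    $16$ & $1.4\cdot10^{21}$ & $2.5\cdot10^{21}$ & $589808$ & $32767$
  \end{tabular}
  \caption{Size bounds for rounding with $\epsilon=\delta=0.05$, and for
    reduction with arbitrarily small error. The second column under
    rounding is a logarithm.}
  \label{tab:sizes}
\end{table}

Finally, recall the rounding relations of \cite{troffaes} for a problem
$\hat\Pi$ on a finite partition $\A$. The relation
$L\sim_\epsilon\hat L$ means that
$|f_d(w)-\hat f_d(A)|\le\epsilon[\sup f_d-\inf f_d]$ whenever $d\in D$
and $w\in A\in\A$. It implies
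\begin{equation}\label{eq:ranges}
  (1-2\epsilon)R\le\hat R\le(1+2\epsilon)R.
\end{equation}
The relation $P\sim_\delta\hat P$ means that
$\sum_{A\in\A}|P(A)-\hat P(A)|\le\delta$, and $\M\sim_\delta\hat\M$ means
that each member of either set is so related to a member of the other.

\begin{lemma}\label{lem:expect}
  If $L\sim_\epsilon\hat L$ and $P\sim_\delta\hat P$, then for all
  $d\in D$
  \[
    |E_P(f_d)-E_{\hat P}(\hat f_d)|\le\epsilon R+\tfrac\delta2\min\{R,\hat R\}.
  \]
\end{lemma}
\begin{proof}
  Following the proof of \cite[Lem.~4]{troffaes}, write
  $E_P(f_d)=\sum_Ar(A)P(A)$ with $\inf_Af_d\le r(A)\le\sup_Af_d$. Then
  $|r-\hat f_d|\le\epsilon R$. For any function $h$ on $\A$, subtracting
  the midpoint of its range shows that
  \[
    \Big|\sum_Ah(A)(P(A)-\hat P(A))\Big|\le\tfrac\delta2[\max h-\min h].
  \]
  Replacing first $P$ by $\hat P$ and then $r$ by $\hat f_d$ costs at
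  most $\frac\delta2R+\epsilon R$. The opposite order costs at most
  $\epsilon R+\frac\delta2\hat R$.
\end{proof}

\section{Approximate Choice}
\label{sec:main}

\subsection{Reductions}

Let $m(n,\eta)$ be the least $m$ such that every problem with $n$ options
has a reduction with error $\eta$ and at most $m$ charges. For $\eta=0$,
only closed credal sets are considered.

\begin{theorem}\label{thm:main}
  Let $n\ge3$.
  \begin{enumerate}[(i)]
  \item Let $\Pi$ be any problem with $n$ options. Let $\eta>0$, or let
    $\eta=0$ and $\M$ be closed. Then $\Pi$ has a reduction with
    \[
      |\hat\M|\le2^{n-1}-1,\qquad|\A|\le2^n+n|\hat\M|<(n+2)2^{n-1},
    \]
    such that for all menus $S$ and all $\gamma\ge0$
    \begin{equation}\label{eq:main}
      \opt^\gamma(\hat\Pi,S)\subseteq\opt^\gamma(\Pi,S)
      \subseteq\opt^{\gamma+\eta}(\hat\Pi,S).
    \end{equation}
    The first inclusion is an equality for
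    $\gamma\in\{0,\eta,2\eta,\dots\}$.
  \item With absolute implied constants,
    \begin{align}
      m(n,\eta)&=2^{n-1}-1
        &&\text{if }0\le\eta<1/(n-1),\label{eq:exact}\\
      m(n,\eta)&=\Theta\Big(2^n\min\Big\{1,\frac1{\eta\sqrt n}\Big\}\Big)
        &&\text{if }0<\eta<1,\label{eq:order}\\
      m(n,\eta)&=\frac{1+o(1)}\eta\midn
        &&\text{if }\eta\to0\text{ and }\eta\sqrt n\to\infty.\label{eq:asymp}
    \end{align}
  \item There are a problem with $n$ options and finite $\Omega$ and
    $\M$, and an $\epsilon>0$, such that every $\epsilon$-reduction with
    error $\epsilon$ has $|\A|\ge(n-1)(2^{n-2}-2)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We start with (i). Take $Y$ from Lemma~\ref{lem:select}, and for each
  $y\in Y$ take one $P\in\M$ with $x_P=y$. Applied to these charges,
  Lemma~\ref{lem:partition} gives a reduction of the stated size whose
  vector set is $Y$. The first inclusion holds because $Y\subseteq X$.
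  If $\rho_x(d,S)\le\gamma$ for some $x\in X$, then
  $q_\eta(\rho_y(d,S))\le q_\eta(\gamma)$ for some $y\in Y$. Hence
  $\rho_y(d,S)\le\gamma$ if $\eta=0$, and
  $\rho_y(d,S)\le\eta\lceil\gamma/\eta\rceil$ if $\eta>0$. This gives the
  second inclusion and the claimed equalities.

  Next, we prove (ii). The upper bounds follow from the same
  construction and the two bounds of Lemma~\ref{lem:select}. For the
  lower bounds, call a finite set $X$ \emph{$\theta$-separated} if every
  $x\in X$ has a pair $(d,S)$ such that
  \[
    \rho_{x'}(d,S)\ge\rho_x(d,S)+\theta\quad\text{for all }x'\in X\setminus\{x\}.
  \]
  Consider a reduction, with error $\eta<\theta$, of the problem
  generated by such a set. Its vector set is a subset of $X$. Taking
  $\gamma=\rho_x(d,S)$ shows that this subset contains $x$. So
  $m(n,\eta)\ge|X|$.

  Eq.~\eqref{eq:exact} now follows from Lemma~\ref{lem:layers} with
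  $k=n-1$. Eq.~\eqref{eq:order} follows from that lemma with
  $k=\min\{n-1,\lceil1/\eta\rceil-1\}$, because
  $1/(2\eta)\le\lceil1/\eta\rceil-1<1/\eta$. For Eq.~\eqref{eq:asymp},
  fix $g$ and apply Lemma~\ref{lem:staggered} with
  $k=\lceil1/\eta\rceil-1-2g$. This gives
  $m(n,\eta)\ge(1-2^{-g}-o(1))\eta^{-1}\midn$, and $g$ is arbitrary.

  Finally, we prove (iii). Put $N=n-1$ and $D=\{0,1,\dots,N\}$. Start
  from the problem generated by the set in Lemma~\ref{lem:layers} with
  $k=N$. For each non-empty $T\subseteq\{1,\dots,N\}$ it has a state
  $w_T$ and a point mass $P_T$. For $e\ge1$, the value $f_e(w_T)$ is $0$
  if $e\in T$ and $1$ otherwise.

  The non-empty proper subsets form $2^{N-1}-1$ complementary couples.
  Leave one couple unchanged. For each other couple $(T,U)$, taken in an
  arbitrary order, add new states $u_1,\dots,u_N$. Set
  $P_T(u_i)=\tau i$ and $P_U(u_i)=\tau$, leaving the remaining mass at
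  $w_T$ and $w_U$ respectively. Set $f_0(u_i)=0$, and for $e\ge1$ and
  $i\ne e$ set
  \[
    f_e(u_i)=
    \begin{cases}
      f_e(w_T)&\text{if }i>e,\\
      f_e(w_U)&\text{if }i<e.
    \end{cases}
  \]
  Choose the values $f_e(u_e)$ in $(0,1)$, all distinct as $e$ and the
  couple vary. We still have $R=1$. For small $\tau>0$, each $P_T$ is
  still the only minimiser of the regret at some pair.

  A reduction with error $0$ must therefore use every $P_T$. Viewing
  $\hat f_e$ as a gamble on $\Omega$, we get
  $E_{P_T}(\hat f_e)=E_{P_T}(f_e)$ for all $T$ and $e$. Let $e\ge1$. By
  the unchanged couple, $\hat f_e$ takes the values $0$ and $1$. As
  $\hat R=1$, it follows that $0\le\hat f_e\le1$.

  We now use the Neyman--Pearson argument. For a modified couple, the
  signed measure $\mu=P_T-eP_U$ is positive at $w_T$ and at $u_i$ for
  $i>e$, negative at $w_U$ and at $u_i$ for $i<e$, and zero elsewhere.
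  The gamble $f_e$ equals $1$ on one of these two sets and $0$ on the
  other. So in
  \[
    \sum_w(f_e(w)-\hat f_e(w))\mu(w)=0
  \]
  no two terms have opposite signs, and all terms vanish. Thus
  $\hat f_e=f_e$ at $w_T$, at $w_U$, and at $u_i$ for $i\neq e$. The
  expectation under $P_U$ then forces equality at $u_e$ as well. The
  vectors $(f_e(u))_{e\ge1}$ at the $N(2^{N-1}-2)$ new states $u$ are all
  distinct, so these states lie in distinct cells.

  Suppose that there were $\epsilon$-reductions with error $\epsilon$
  and fewer cells for a sequence $\epsilon\to0$. Since $\Omega$ and $\M$
  are finite, along a subsequence they use the same partition and the
  same members of $\M$. Their losses are uniformly bounded, as their
  expectations are bounded and $\hat R=1$. So a further subsequence
  converges to a reduction with error $0$ and too few cells, a
  contradiction.
\end{proof}

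In particular, the E-admissible options of every menu are reproduced
exactly, even if $\M$ is not closed.

The lower bounds in (ii) do not depend on matching the expectations
exactly. An $\epsilon$-reduction with error $\eta$ singles out members of
$\M$ which, by Lemma~\ref{lem:partition}, give a reduction with error
$\eta+2\epsilon$. So $\epsilon$-reductions need at least
$m(n,\eta+2\epsilon)$ charges in the worst case.

\subsection{Rounding}

Under the original hypotheses of \cite[Thm.~6]{troffaes}, the error can
also be determined exactly. That theorem has $2\delta$ in place of
$\delta$ in Eq.~\eqref{eq:round1}, and $2\delta(1+2\epsilon)$ in place of
$\delta$ in Eq.~\eqref{eq:round2}.

\begin{theorem}\label{thm:round}
  Let $D$ be arbitrary, $0\le\epsilon<1/2$, and $0\le\delta\le2$. If
  $L\sim_\epsilon\hat L$ and $\M\sim_\delta\hat\M$, then for all menus
  $S$ and all $\gamma\ge0$
  \begin{align}
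    \opt^\gamma(\Pi,S)&\subseteq
      \opt^{\frac{\gamma+2\epsilon}{1-2\epsilon}+\delta}(\hat\Pi,S),
      \label{eq:round1}\\
    \opt^\gamma(\hat\Pi,S)&\subseteq
      \opt^{\gamma(1+2\epsilon)+2\epsilon+\delta}(\Pi,S).
      \label{eq:round2}
  \end{align}
  Neither tolerance on the right can be lowered for any value of
  $(\gamma,\epsilon,\delta)$, even for $S=D$.
\end{theorem}
\begin{proof}
  If $P\sim_\delta\hat P$, then by Lemma~\ref{lem:expect}
  \[
    |R\rho_{x_P}(d,S)-\hat R\rho_{\hat x_{\hat P}}(d,S)|
    \le2\epsilon R+\delta\min\{R,\hat R\}.
  \]
  Divide by $\hat R$ or by $R$ and use Eq.~\eqref{eq:ranges} to obtain
  the two inclusions.

  For sharpness, partition $\Omega=\{0,1\}$ into singletons, and let
  $\M=\{P\}$, $\hat\M=\{\hat P\}$, $f_d(w)=-w$, and $f_e(w)=c+w$.

  For Eq.~\eqref{eq:round1}, take $D=\{d,e\}$, $c=\gamma$, $P(1)=0$, and
  $\hat P(1)=\delta/2$. Obtain $\hat f_d$ and $\hat f_e$ by substituting
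  $\epsilon+(1-2\epsilon)w$ for $w$. Then $R=1$ and
  $\hat R=1-2\epsilon$. The regret at $(d,D)$ is $\gamma$ in $\Pi$, and
  $(\gamma+2\epsilon)/(1-2\epsilon)+\delta$ in $\hat\Pi$.

  For Eq.~\eqref{eq:round2}, take $c=\gamma(1+2\epsilon)+2\epsilon$,
  $P(1)=\delta/2$, $\hat P(1)=0$, $\hat f_d=f_d+\epsilon$, and
  $\hat f_e=f_e-\epsilon$. Add a third option with gamble $w-3$, rounded
  to $(1+2\epsilon)w-3-\epsilon$. Then $R=1$ and $\hat R=1+2\epsilon$.
  The regret at $(d,D)$ is $\gamma$ in $\hat\Pi$, and $c+\delta$ in
  $\Pi$.
\end{proof}

Better constants cannot make rounding small. Let $\Omega=[0,1]^n$, let
the $f_d$ be the coordinates, and let $\M$ contain all charges. If
$L\sim_\epsilon\hat L$, then each cell lies in a cube of side
$2\epsilon$, so $|\A|\ge(2\epsilon)^{-n}$. If $\M\sim_\delta\hat\M$, then
the sets $\hat P+\frac\delta2(\Delta-\Delta)$ cover the simplex $\Delta$
of probabilities on $\A$. The volume of $\Delta-\Delta$ is at most
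$4^{|\A|-1}$ times that of $\Delta$ \cite{rogers}, so
$|\hat\M|\ge(2\delta)^{1-|\A|}$. Hence the sizes in
Theorem~\ref{thm:main} are out of reach under the rounding hypotheses.

\subsection{Arbitrary Finite Problems}

Can we do better if $\hat\Pi$ may have any states, losses, and
probabilities whatsoever? At a fixed error below $1/2$, the next theorem
shows that the order $2^n/\sqrt n$ in Eq.~\eqref{eq:order} cannot be
improved. It also gives the exact exponential rate for the number of
states. Let $H(\eta)=-\eta\log_2\eta-(1-\eta)\log_2(1-\eta)$.

We use the classical random access codes of Ambainis, Nayak, Ta-Shma, and
Vazirani \cite[Thm.~2.2]{antv}. For fixed $0<\eta<1/2$, these are
randomised encodings of $n$ bits into $(1-H(\eta))n+O(\log n)$ bits, from
which each bit of each input can be decoded with error probability at
most $\eta$. The entropy bound in (i) below parallels their converse
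\cite[Thm.~2.1]{antv}. For the interpretation of such codes as convex
hulls, see also \cite{kondo}.

\begin{theorem}\label{thm:free}
  Fix $0<\eta<1/2$, and let $N$ be the largest even number below $n$.
  \begin{enumerate}[(i)]
  \item There is a problem with $n$ options and finite $\M$ for which
    every approximation with error $\eta$ has at least $\binom N{N/2}$
    charges and at least $2^{(1-H(\eta))N}/(N+1)$ states.
  \item Every problem with $n$ options and closed $\M$ has an
    approximation with error $\eta$ that has at most $n2^{n-1}$ charges
    and at most $2^{(1-H(\eta))n+O(\log n)}$ states.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For (i), let $D=\{0,\dots,n-1\}$ and $E=\{1,\dots,N\}$. Take the
  problem generated by the indicator vectors of the subsets of $E$ of
  size $N/2$. Let $T\subseteq E$ have size $N/2$. Option $0$ is
  $0$-optimal in $T\cup\{0\}$, so some $y_T\in\hat X$ has
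  $y_T(e)\le y_T(0)+\eta$ for all $e\in T$. For $e\in E\setminus T$,
  every vector in $X$ has regret $1$ at $(0,T\cup\{0,e\})$. So $y_T$ has
  regret at least $1-\eta>\eta$ there, and $y_T(e)\ge y_T(0)+1-\eta$.
  Thus $y_T$ determines $T$, which bounds the number of charges.

  Let $\sigma_T$ be $-1$ on $T$ and $1$ on $E\setminus T$. With inner
  products taken over $E$, we have
  $\langle\sigma_T,y_T\rangle\ge N(1-2\eta)/2$. We may assume that
  $\hat\Omega$ is finite, and write
  $\hat f_e(w)/\hat R=c(e)+v_w(e)/2$ with $|v_w(e)|\le1$. Then
  \[
    \max_w\langle\sigma_T,v_w\rangle\ge N(1-2\eta)-2\langle\sigma_T,c\rangle.
  \]
  For uniformly random $T$, the last term has mean zero. The vectors
  $\sigma_T$ make up at least a fraction $1/(N+1)$ of all sign vectors.
  So, by Jensen's inequality, for $\lambda>0$
  \[
    \exp(\lambda N(1-2\eta))
    \le\sum_w\mathbb E\exp(\lambda\langle\sigma_T,v_w\rangle)
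    \le|\hat\Omega|(N+1)(\cosh\lambda)^N.
  \]
  The choice $\lambda=\frac12\ln\frac{1-\eta}\eta$ gives the bound on the
  number of states.

  For (ii), take $Y$ from Lemma~\ref{lem:select} with error $0$, and put
  $\rho=\min_{y\in Y}\rho_y=\min_{x\in X}\rho_x$. Let
  $b(e)=\max_{y\in Y}y(e)$, so that $b-1\le y\le b$ for $y\in Y$. For
  $y\in Y$ and $d\in D$, define coordinatewise
  \[
    y'=\max\{y,b-1+\eta\},\qquad
    y^d(e)=
    \begin{cases}
      y'(d)&\text{if }e=d,\\
      \min\{y'(e),b(e)-\eta\}&\text{if }e\ne d.
    \end{cases}
  \]
  Then $y\le y'\le y+\eta$ and $y'-\eta\le y^d\le y'$.

  Consider any pair $(e,S)$. If $y'(e)=y(e)$, then
  $\rho_{y'}(e,S)\ge\rho_y(e,S)$. Otherwise
  $\rho_{y'}(e,S)\ge\rho_b(e,S)\ge\rho_z(e,S)$, where $z\in Y$ has
  $z(e)=b(e)$. So $\rho_{y'}\ge\rho$, and hence
  $\rho_{y^d}\ge\rho-\eta$ at every pair. On the other hand,
  \[
    \rho_{y^d}(d,S)\le\rho_{y'}(d,S)\le\rho_y(d,S)+\eta.
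  \]
  Any problem with vector set $\{y^d\colon y\in Y,\,d\in D\}$ therefore
  has error $\eta$.

  It remains to realise these vectors on few states. For each message of
  a random access code, form the vector of probabilities that the $n$
  bits are decoded as $1$. These vectors make up a set
  $V\subseteq[0,1]^D$ whose convex hull $\co(V)$ comes within $\eta$ of
  each point of $\{0,1\}^D$, in the maximum norm. So the maximum of any
  linear functional over $\co(V)$ is at least its maximum over
  $[\eta,1-\eta]^D$, and $\co(V)$ contains this cube.

  Let $\hat\Omega$ consist of the at most $2n|V|$ vectors obtained from a
  member of $V$ by resetting one coordinate to $0$ or $1$. The vector
  $y^d-b+1$ has coordinate $d$ in $[0,1]$ and all others in
  $[\eta,1-\eta]$. Hence it is the mean of a probability on
  $\hat\Omega$. Let $\hat\M$ contain one such probability for each
  $(y,d)$, and put $\hat f_e(v)=v(e)+b(e)-1$. Then $\hat R=1$, and the
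  vector set is as required.
\end{proof}

\section{Pairwise Choice}
\label{sec:pairwise}

Maximality \cite{walley} compares two options at a time. With tolerance
$\gamma$, it selects
\[
  {\max}^\gamma(\Pi,S)=
  \{d\in S\colon(\forall e\in S)(d\in\opt^\gamma(\Pi,\{d,e\}))\}.
\]
For this rule, \cite[Thm.~11]{troffaes} only requires rounding the
extreme points of the closed convex hull of $\M$. There may be infinitely
many of those. A quadratic number of charges is always enough.

\begin{theorem}\label{thm:pairwise}
  Let $\eta>0$, or let $\eta=0$ and $\M$ be closed. Then $\Pi$ has a
  reduction with $|\hat\M|\le\binom n2$ and $|\A|\le2^n+n\binom n2$ such
  that for all menus $S$ and all $\gamma\ge0$
  \[
    {\max}^\gamma(\hat\Pi,S)\subseteq{\max}^\gamma(\Pi,S)
    \subseteq{\max}^{\gamma+\eta}(\hat\Pi,S).
  \]
  The number $\binom n2$ of charges is optimal for all $n\ge3$ and
  $0\le\eta<1/2$.
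\end{theorem}
\begin{proof}
  Let $Y\subseteq X$ be a minimal finite set satisfying
  Eq.~\eqref{eq:core} for all menus of size two. Suppose that $|Y|\ge3$.
  Assign to each $y\in Y$ a pair $(d,\{d,e\})$ for which it is the only
  minimiser in $Y$. All other members of $Y$ have positive regret at that
  pair. Two vectors cannot be assigned the same pair. Nor can they be
  assigned $(d,\{d,e\})$ and $(e,\{d,e\})$, because a third vector has
  regret zero at one of these. So $|Y|\le\binom n2$, which also holds if
  $|Y|\le2$. Now continue as in the proof of Theorem~\ref{thm:main}(i).

  For optimality, let $D=\{1,\dots,n\}$ and take the problem generated by
  \[
    x_{ij}(e)=2e+\tfrac12 1_{\{e=i\}}-\tfrac12 1_{\{e=j\}},\qquad i<j.
  \]
  At $(i,\{i,j\})$, the vector $x_{ij}$ has regret $2(j-i)-1$, and every
  other vector has regret at least $2(j-i)-\frac12$. Since
  ${\max}^\gamma$ and $\opt^\gamma$ agree on menus of size two, every
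  $x_{ij}$ is needed when $\eta<1/2$.
\end{proof}

\section{Conclusion and Remarks}
\label{sec:conclusion}

The doubly exponential sizes in \cite{troffaes} come from rounding. The
choice function itself needs singly exponential size, at any accuracy,
and Theorem~\ref{thm:free} shows that no kind of finite problem avoids
the single exponential. Pairwise choice needs only quadratically many
charges.

Lemma~\ref{lem:select} uses only the vector set. It therefore applies
equally to sets of probability--utility pairs, provided that $R$ bounds
the variation of the expected utility of each option, and that the
vector set is compact when $\eta=0$.

Aizerman and Malishevski \cite{aizerman} showed that path independent
choice functions on a finite set are generated by families of linear
orders. The least size of such a family is studied by Edelman and Saks
\cite{saks} and by Kopylov \cite{kopylov}. There, the orders may be
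chosen freely and there is no tolerance. A reduction has to select from
the given credal set and to respect all tolerances at once.
\v{S}kulj \cite{skulj} computes the error made when a lower prevision on
a finite space is specified on finitely many gambles. Selecting scenarios
according to their effect on the decision problem is also an established
idea in robust optimisation; see for instance \cite{fairbrother}.

The results above concern size. To construct a reduction, one still has
to minimise regrets over $\M$, and I make no claim about the cost of doing
so. I have also not determined the leading constant of $m(n,\eta)$ for
fixed $\eta$, or for $\eta$ of order $n^{-1/2}$.

\appendix

\section{Irredundant Sets of Vectors in $\SetR^n$}

Let $q$ be a non-decreasing function. Call a finite set
$Y\subseteq\SetR^D$ with $|Y|\ge2$ \emph{irredundant} for $q$ if every
$y\in Y$ has a pair $(d_y,S_y)$ such that
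\begin{equation}\label{eq:private}
  q(\rho_y(d_y,S_y))<q(\rho_z(d_y,S_y))\quad\text{for all }z\in Y\setminus\{y\}.
\end{equation}
Add to $S_y$ all options $e$ with $y(e)\le\max_{S_y}y$. This leaves the
left side unchanged and cannot decrease the right side. So we may, and do,
assume that
\begin{equation}\label{eq:lower}
  y(e)>\max_{S_y}y\quad\text{for all }e\notin S_y.
\end{equation}
By Eq.~\eqref{eq:private}, distinct vectors have distinct pairs, and
\begin{equation}\label{eq:positive}
  \rho_z(d_y,S_y)>0\quad\text{for all }z\in Y\setminus\{y\}.
\end{equation}

Counting pairs would give $|Y|\le n2^{n-1}$. The factor $n$ is removed by
packing intervals of subsets, in the spirit of the intervals between the
closed sets of a convex geometry and their sets of extreme points
\cite{jamison}.

\begin{lemma}\label{lem:intervals}
  If $Y$ is irredundant, then the sets $T_y=S_y\setminus\{d_y\}$ are
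  distinct, and $|Y|\le2^{n-1}-1$.
\end{lemma}
\begin{proof}
  For each menu $S$ that occurs among the $S_y$, put
  \[
    J_S=\{d_y\colon S_y=S\},\qquad
    I_S=\{U\colon S\setminus J_S\subseteq U\subseteq S\}.
  \]
  We claim that the families $I_S$ are disjoint. Suppose that
  $U\in I_S\cap I_{S'}$ with $S\ne S'$. By symmetry, assume that
  $S\not\subseteq S'$. Take $z$ with $S_z=S'$, and let $d$ maximise $z$
  over $S$. By Eq.~\eqref{eq:lower}, $d\notin S'$. So $d\notin U$, and
  hence $d\in J_S$. Thus $(d,S)=(d_y,S_y)$ for some $y\ne z$, whereas
  $\rho_z(d,S)=0$. This contradicts Eq.~\eqref{eq:positive}.

  As $T_y\in I_{S_y}$, the set $T_y$ determines $S_y$, hence $d_y$, and
  hence $y$. Moreover,
  \[
    2|Y|=\sum_S2|J_S|\le\sum_S2^{|J_S|}=\sum_S|I_S|.
  \]
  If no $I_S$ contains the empty set, then the last sum is at most
  $2^n-1$, and the bound follows. Otherwise $J_S=S$ for some $S$. Each
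  $z\in Y$ has regret zero at some pair $(d,S)$. This pair equals
  $(d_y,S_y)$ for some $y$, and $y=z$ by Eq.~\eqref{eq:positive}. So
  $|Y|\le n\le2^{n-1}-1$.
\end{proof}

The next proof uses Lubell's random ordering \cite{lubell}. It combines
the ideas behind Erd\H{o}s's bound for families without long chains
\cite{erdos} and Kleitman's bound for union-free families
\cite{kleitman}.

\begin{lemma}\label{lem:chains}
  Let $\eta>0$ and $k=\lceil1/\eta\rceil$. If $Y$ is irredundant for
  $q=q_\eta$, and each coordinate varies by at most $1$ over $Y$, then
  $|Y|\le(1+o(1))k\midn$, where $o(1)$ depends on $n$ only.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:intervals}, we may assume that $n$ is large. Let
  $b(e)=\max_{y\in Y}y(e)$, and let $G$ consist of
  $\lceil\log_2n\rceil$ options with the largest values of $b$. Put
  $s=\lceil\sqrt{n\ln n}\rceil$. Call $y$ \emph{typical} if
  $\big||T_y|-n/2\big|\le s$ and $T_y\cap G\ne\emptyset$. The sets $T_y$
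  are distinct, so by Hoeffding's inequality the number of other vectors
  is at most
  \[
    2^n(2n^{-2}+n^{-1})=o(1)\midn.
  \]

  Order $D$ uniformly at random. Say that a typical $y$ is \emph{seen} if
  $T_y$ is an initial segment and none of the next $2s$ options belongs
  to $G\cup\{d_y\}$. This has probability at least
  \[
    \binom n{|T_y|}^{-1}\Big(1-\frac{2s(|G|+1)}{n/2-s}\Big)
    \ge(1-o(1))\midn^{-1}.
  \]
  It suffices to show that at most $k$ vectors are seen in any ordering.

  Suppose that $y_1,\dots,y_\ell$ are seen, with $\ell\ge2$. Write $d_i$,
  $S_i$, and $T_i$ for their data, numbered so that
  $T_1\subsetneq\dots\subsetneq T_\ell$. The set $T_\ell\setminus T_1$
  has at most $2s$ elements, so it avoids $G\cup\{d_1\}$. If
  $d_i\ne d_1$, then $d_1\notin S_i$, and Eq.~\eqref{eq:lower} gives
  $y_i(d_1)>\max_{T_1}y_i$. Then $\rho_{y_i}(d_1,S_1)=0$, contrary to
  Eq.~\eqref{eq:positive}. So all $d_i$ equal the same option $d$, and
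  $S_1\subsetneq\dots\subsetneq S_\ell$.

  Put $j_i=q(\rho_{y_i}(d,S_i))$. By Eq.~\eqref{eq:private},
  \[
    j_i<q(\rho_{y_{i+1}}(d,S_i))\le j_{i+1}.
  \]
  Choose $e^*\in T_1\cap G$. Every $e\in S_\ell\setminus S_1$ lies
  outside $G$, so $y_1(e)\le b(e)\le b(e^*)\le y_1(e^*)+1$. Hence, by
  Eq.~\eqref{eq:private} again,
  \[
    j_\ell<q(\rho_{y_1}(d,S_\ell))\le q(\rho_{y_1}(d,S_1)+1)\le j_1+k.
  \]
  The integers $j_1<\dots<j_\ell$ are all below $j_1+k$, so $\ell\le k$.
\end{proof}

The last two lemmas supply the separated sets used in
Theorem~\ref{thm:main}. In both, the largest variation of a coordinate is
exactly $1$.

\begin{lemma}\label{lem:layers}
  For $1\le k\le n-1$, there is a $(1/k)$-separated set in $\SetR^n$ with
  at least $c\,2^n\min\{1,k/\sqrt n\}$ elements, where $c>0$ is absolute.
  For $k=n-1$ it has $2^{n-1}-1$ elements.
\end{lemma}
\begin{proof}
  Let $E=\{1,\dots,n-1\}$ and $D=E\cup\{0\}$. Choose $k$ consecutive
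  sizes $a,\dots,a+k-1$ between $1$ and $n-1$ so that as many sets
  $T\subseteq E$ as possible have one of these sizes. The stated count
  holds because $\binom{n-1}j$ is of order $2^n/\sqrt n$ for sizes $j$
  within $\sqrt n$ of the middle. For each such $T$, put
  \[
    x_T(0)=-\frac{|T|-a}k,\qquad x_T=0\text{ on }T,\qquad
    x_T=1\text{ on }E\setminus T.
  \]
  At $(0,T\cup\{0\})$, the regret of $x_T$ is $(|T|-a)/k\le1-1/k$. The
  regret of $x_U$ is $(|U|-a)/k$ if $T\subsetneq U$, and at least $1$ if
  $T\not\subseteq U$. In both cases it is larger by at least $1/k$.
\end{proof}

This construction always tests option $0$, and so loses a factor of two
against Lemma~\ref{lem:chains}. We recover that factor by testing several
options, each on its own band of sizes.

\begin{lemma}\label{lem:staggered}
  Fix an integer $g\ge1$, and let $1\le k=o(\sqrt n)$. As $n\to\infty$,
  there are $1/(k+2g)$-separated sets in $\SetR^n$ with
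  $(1-2^{-g}+o(1))k\midn$ elements.
\end{lemma}
\begin{proof}
  Let $D=\{1,\dots,n\}$, $E=\{g+1,\dots,n\}$, and $\theta=1/(k+2g)$.
  Consider all choices of integers $1\le i\le g$ and $0\le t<k$, and sets
  \[
    B\subseteq\{i+1,\dots,g\},\qquad T\subseteq E,\qquad
    |T|=\lfloor n/2\rfloor+ik+t.
  \]
  Their number is
  \[
    \sum_{i=1}^g2^{g-i}\sum_{t=0}^{k-1}\binom{n-g}{\lfloor n/2\rfloor+ik+t}
    =(1+o(1))(2^g-1)k\,2^{-g}\midn.
  \]
  For each choice, define
  \[
    x(e)=
    \begin{cases}
      g\theta-1&\text{if }e<i,\\
      -(t+|B|)\theta&\text{if }e=i,\\
      0&\text{if }e\in B\cup T,\\
      g\theta&\text{if }e\in\{i+1,\dots,g\}\setminus B,\\
      1&\text{if }e\in E\setminus T.
    \end{cases}
  \]
  The first $g$ coordinates lie in $[g\theta-1,g\theta]$, and the others
  in $[0,1]$. At the pair $(i,T\cup B\cup\{i\})$, the regret of $x$ is
  $r=(t+|B|)\theta$, and $r+\theta\le(k+g)\theta=1-g\theta$.

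  Let $x'$ come from a different choice $(i',t',B',T')$, and let $r'$ be
  its regret at the same pair. If $T\not\subseteq T'$, then
  $r'\ge1-x'(i)\ge1-g\theta$. If $T\subseteq T'$, then comparing sizes
  shows that either $i'>i$, or $i'=i$ and $t'\ge t$. This leaves three
  cases.
  \begin{itemize}
  \item If $i'>i$, then $r'\ge-x'(i)=1-g\theta$.
  \item If $i'=i$ and $B\subseteq B'$, then $r'=(t'+|B'|)\theta$, and
    $t'+|B'|>t+|B|$ because the choices differ.
  \item If $i'=i$ and $B\not\subseteq B'$, then $r'\ge(g+t')\theta$, and
    $g+t'>t+|B|$.
  \end{itemize}
  In every case $r'\ge r+\theta$. So the vectors are distinct and form a
  $\theta$-separated set.
\end{proof}

\end{document}
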